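# Fusing Reward and Dueling Feedback in Reinforcement Learning: Polynomial Sample Complexity in Arbitrary MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study episodic reinforcement learning in which the learner sees rewards and can also request noisy duels between states it has visited. The two kinds of feedback are linked only by order: the state with the higher value under an unknown benchmark policy tends to win. The learner knows a class $\Pi$ containing the benchmark. It has no value function class, no link function and no simulator, and the dynamics are arbitrary. With horizon $H$ and $A$ actions, rewards alone can require $2^{\Omega(H)}$ episodes, and duels alone may never suffice. We prove that their fusion always succeeds at polynomial cost, by two algorithms. (1) Relay fusion advances episodes side by side and has regret $O((H^2A\log|\Pi|)^{1/3}T^{2/3})$. (2) Tree fusion runs one episode at a time and comes within $\varepsilon$ of the benchmark after $\tilde O(H^3A\log|\Pi|/\varepsilon^3)$ episodes. A lower bound shows that both rates are optimal up to a polynomial in $H$ and a logarithm.

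## 1 Introduction

People and learned judges can often say which of two situations is better without being able to score either. A supervisor can tell which of two robot configurations is closer to success, and a process reward model can rank two partial solutions. Neither needs to know the probability of success or the right next action. Such *relative* feedback usually comes with *absolute* feedback, such as the reward at the end of the task.

Wang et al. (2025) asked how to fuse the two in stochastic bandits. In their model, rewards and duels agree on the order of the arms and need have nothing else in common. They showed that each suboptimal arm is best ruled out by whichever feedback is cheaper for it, and they named fusion beyond bandits as the ultimate goal. In bandits, either feedback solves the problem alone, and fusion improves the coefficient of $\log T$.

We carry their ordinal model to reinforcement learning (RL), where fusion turns out to decide whether a problem is tractable. Knowing a small class that contains an optimal policy does not make RL tractable, even with a simulator (Krishnamurthy et al., 2016, 2025). Polynomial guarantees have required structured dynamics, value function classes, or an expert who judges actions or supplies numerical values. Appendix A reviews this work. Our question is:

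*Can comparisons between states, fused with rewards, replace all of these assumptions?*

**Technical challenges.** Order does not determine decisions. Consider a choice between a sure middling state and a fair lottery over the best and worst states. The duels can be the same whether the middling state is worth $1/4$ or $3/4$. Rewards must supply the scale, but the learner may never see a state twice. Grouping nearby states does not directly help, because neighbours in the order can have very different values. Finally, the relevant part of the order moves whenever the policy changes.

### 1.1 Contributions

Write $L=\log|\Pi|$. Table 1 summarizes the results for duels that respect the order of values.

**Table 1.** Bounds with $T$ episodes or target accuracy $\varepsilon$.

| Setting | Bound |
|---|---|
| Rewards only (Prop. 2.2) | regret $\Omega(T)$ for $T\le 2^{H-3}$ |
| Duels only (Prop. 2.2) | regret $\Omega(T)$ |
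| RelayFusion, synchronous episodes (Thm. 3.1) | regret $O((H^2AL)^{1/3}T^{2/3})$ |
| TreeFusion, sequential episodes (Thm. 4.1) | $\tilde O(H^3AL/\varepsilon^3)$ episodes |
| Lower bound, either protocol (Thm. 2.3) | regret $\Omega((HAL)^{1/3}T^{2/3})$; $\Omega(HAL/\varepsilon^3)$ episodes |

Section 2 gives the model and the lower bounds. Section 3 introduces the main idea, which we call a *relay*. Each episode carries a distribution over $\Pi$. At every step the episodes are sorted by duels, and their distributions are pooled and passed to episodes in slightly better states. Passing upward cannot hurt the benchmark, and pooling stops importance weights from growing like $A^H$. No value function is estimated.

Section 4 implements the relay in the standard protocol, one episode at a time. It also shows how to output a policy that needs no duels when deployed. Both algorithms tolerate noisy and non-transitive duels. We know of no earlier polynomial guarantee for arbitrary MDPs from a policy class and ordinal feedback on states.

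## 2 Model Formulation

A *dueling-reward MDP* has countable state layers $\mathcal S_1,\dots,\mathcal S_H$ and $A\ge2$ actions. The first state has an unknown law. Playing $a_h$ in $s_h$ produces a pair $(r_h,s_{h+1})$ from an unknown law depending on $(s_h,a_h)$, and $s_{H+1}$ is terminal. Rewards are nonnegative and sum to at most $1$ along any trajectory from any state. The learner knows a finite class $\Pi$ of at least two maps from states to actions.

The learner may duel any two states that it has visited in the same layer. State $s$ beats $s'$ with unknown probability $\nu(s,s')=1-\nu(s',s)$, independently across duels.

**Assumption 2.1 (Ordinal link).** There are an unknown benchmark $\pi^\star\in\Pi$, with value function $V$, and numbers $\gamma\in(0,1/2]$ and $\zeta\ge0$, such that within each layer
$$V(s)>V(s')+\zeta\quad\Longrightarrow\quad \nu(s,s')\ge \tfrac12+\gamma .$$

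The benchmark need not be optimal. Duels between states whose values are within $\zeta$ are unrestricted and may be cyclic. Bradley–Terry duels satisfy the assumption for every $\zeta\in(0,1]$ with $\gamma=\zeta/5$. We call duels *noiseless* if $\zeta=0$ and $\gamma=1/2$. Our algorithms use $\gamma$ but not $\zeta$.

For $H=2$, let the first action select an arm and the second collect its reward. This recovers the rewards and duels of Wang et al. (2025).

**Protocols.** In the *sequential* protocol, each episode ends before the next begins. In the *synchronous* protocol, the learner may advance a batch of episodes together, layer by layer. Neither allows a state to be reset or copied.

**Regret objective.** Let $J(\sigma)$ be the expected return of a policy $\sigma$, and let $J^\star=J(\pi^\star)$. The regret $R_T$ is $TJ^\star$ minus the expected total reward of $T$ episodes. This corresponds to the weight $\alpha=1$ of Wang et al. (2025). We count duels separately.

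### 2.1 Lower Bound

We first show that both kinds of feedback are needed.

**Proposition 2.2.** For $H\ge3$ and $T\le2^{H-3}$, there is a distribution over instances with $A=2$, $|\Pi|=2^H$, an optimal benchmark and noiseless duels, such that in either protocol:

1. A learner that uses no duels has average regret at least $T/32$.
2. A learner that sees no rewards has observations independent of $\pi^\star$, and average regret at least $T/16$.

On these instances duels alone eliminate no policy, and rewards alone face a needle in a haystack. Merging two separately computed candidate sets is therefore not enough. The next theorem limits what any fusion can achieve.

**Theorem 2.3.** There are universal constants $c_0,C_0>0$ with the following property. Let $\varepsilon\le c_0$, $H\ge C_0\log(1/\varepsilon)$, $L\ge C_0\log(HA/\varepsilon)$ and
$$1\le T\le c_0HAL/\varepsilon^3 .$$
There is a distribution over instances with a common class $\Pi$, $\log|\Pi|\le L$, an optimal benchmark and noiseless duels, such that every learner has average regret at least $\varepsilon T$. Any policy it outputs after $T$ episodes has average suboptimality at least $\varepsilon$. This holds in either protocol and with unlimited duels.

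Solving for $\varepsilon$ gives $R_T=\Omega((HAL)^{1/3}T^{2/3})$ whenever $HAL/c_0^2\le T\le e^{\min\{H,L\}/C_0}$. Appendix B proves both results.

## 3 RelayFusion: Fusing Reward and Dueling via Upward Relays

### 3.1 Algorithm Design of RelayFusion

A *comparison* is the majority outcome of $\rho$ duels, with $\rho$ odd. To *act with* a distribution $u$ on $\Pi$ in state $s$ means to draw $\pi\sim u$ and play $\pi(s)$.

Both algorithms share the following bookkeeping. Suppose $n$ episodes are in states $s_j$ of one layer and have labels $b_j\in[N]$. Let $B_j$ be the number of episodes with label $b_j$. Episode $j$ acts with $u_{b_j}$, plays $a_j$, receives $r_j$ and moves to $s'_j$. Define
$$q_j(a)=\sum_{\pi:\pi(s_j)=a}u_{b_j}(\pi),\qquad \omega_j(\pi)=\frac{u_{b_j}(\pi)\,\mathbf 1\{\pi(s_j)=a_j\}}{q_j(a_j)},\tag{1}$$
$$C(\pi)=\frac1n\sum_{j=1}^n\left(r_j\,\omega_j(\pi)+\frac{32}{B_j}\cdot\frac{u_{b_j}(\pi)}{q_j(\pi(s_j))}\right),\tag{2}$$
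with $0/0=0$. So $\omega_j$ is the distribution $u_{b_j}$ conditioned on the action played. The *credit* $C$ shares each reward according to $\omega_j$ and adds a bonus for unlikely actions.

> **Algorithm 1 (RelayFusion).** Input: $N,K$. Set $B=AN$ and $n=NB$, and let $p_1$ be uniform on $\Pi$.
>
> For rounds $k=1,\dots,K$:
>
> 1. Start $n$ episodes. Set $\omega_j=p_k$ for all $j$, and $G=0\in\mathbb R^\Pi$.
> 2. For $h=1,\dots,H$:
>    - **Sort.** Order the current states from worst to best by randomized quicksort. Cut the list into blocks $I_1,\dots,I_N$ of size $B$, and give label $b$ to the episodes in $I_b$.
>    - **Relay.** Set $u_{b+1}=\frac1B\sum_{j\in I_b}\omega_j$, with indices modulo $N$. Add $\frac1n\sum_{j\in I_N}\omega_j$ to $G$.
>    - **Act.** Each episode acts with the distribution of its label. Recompute $\omega_j$ by (1), and add the credit (2) to $G$.
> 3. Add $\frac1n\sum_j\omega_j$ to $G$, and set $p_{k+1}=G/\|G\|_1$.

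The top block has no better block to pass to, so it is compensated with the largest possible return. This drives exploration: policies that lead to the best states in the batch gain weight before any reward is seen.

### 3.2 Regret Analysis of RelayFusion

**Theorem 3.1.** Under Assumption 2.1, RelayFusion with suitable $N,K,\rho$ satisfies
$$R_T\le 72\,(H^2AL)^{1/3}T^{2/3}+8H\zeta T+1$$
in the synchronous protocol. It uses $O(\gamma^{-2}\log^2(HT))$ duels per step on average.

The proof, in Appendix C.2, compares two quantities. The total credit $\|G\|_1$ is at most one plus the batch's average return plus $O(H/N)$. The benchmark's credit is at least about $p_k(\pi^\star)(1+J^\star)$ in logarithmic expectation. So the benchmark gains weight whenever the learner does worse than it, and its log-weight can rise by at most $L$ in total.

**Remark 3.2.** Suppose an adversary chooses a new MDP for each batch, and the same $\pi^\star$ is optimal and satisfies Assumption 2.1 in each. Then the bound at most doubles. In particular, each batch may consist of rollouts from one prompt, with duels only between continuations of that prompt.

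## 4 TreeFusion: Fusing Reward and Dueling One Episode at a Time

### 4.1 High-Level Ideas and Technical Challenges

In the sequential protocol there is no live batch to sort. We instead store a comparison tree for each layer and label new states by routing them through it.

This raises two difficulties. First, non-transitive duels do not define quantiles, so we must show that the tree separates states finely anyway. Second, a label's probability is only approximately $1/N$. Paying for this error at first order would spoil the rate. We choose the label boundaries from an independent sample, which makes the error cost only second order in the logarithm.

### 4.2 Algorithm Design of TreeFusion

A *rule* for layer $h$ is a randomized labelling of states by $[N]$, together with distributions $u_{h,1},\dots,u_{h,N}$ on $\Pi$. To follow the rule, label the current state and act with the corresponding distribution.

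A state is *routed* through a binary search tree of stored states by fresh comparisons. It moves right when it wins and left when it loses, until it reaches an empty leaf. Its *score* is the index of this leaf, counted from the left, plus an independent uniform number in $[0,1)$.

> **Algorithm 2 (TreeFusion).** Input: $N\ge3$ and $K$. Set $B=N(A+\lceil9\log N\rceil)$ and $n=NB$, and let $p_1$ be uniform on $\Pi$.
>
> For rounds $k=1,\dots,K$, set $G=0$. The first rule gives every state label $1$, and $u_{1,b}=p_k$ for all $b$. For stages $h=1,\dots,H$, all episodes follow rules $1,\dots,h$ and then finish arbitrarily:
>
> 1. **Act.** Run $n$ episodes and compute (1) and (2) at layer $h$. Add $C+\frac{32}{n}\sum_bu_{h,b}$ to $G$. If $h=H$, also add $\frac1n\sum_j\omega_j$ and end the round.
> 2. **Grow.** Run $n$ more episodes. Insert their layer-$(h+1)$ states one by one into an empty binary search tree, without rebalancing.
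> 3. **Cut.** Run $n-1$ more episodes and score their layer-$(h+1)$ states. Let $\tau_b$ be the $bB$-th smallest score, with $\tau_0=-\infty$ and $\tau_N=\infty$. Rule $h+1$ assigns label $b$ to scores in $[\tau_{b-1},\tau_b)$.
> 4. **Relay.** Score the states $s'_j$ from step 1 and sort them into blocks $I_1,\dots,I_N$ of size $B$. Set $u_{h+1,b+2}=\frac1B\sum_{j\in I_b}\omega_j$, with $b+2$ taken modulo $N$. Add $\frac2n\sum_{j\in I_{N-1}\cup I_N}\omega_j$ to $G$.
>
> Let $\sigma_k$ be the policy that follows the $H$ rules of round $k$, and set $p_{k+1}=G/\|G\|_1$.
>
> Output $\hat\sigma=\sigma_k$ for a uniformly random $k$.

### 4.3 Analysis of TreeFusion

**Theorem 4.1.** Under Assumption 2.1, for every $\varepsilon\in(0,1)$, TreeFusion with suitable $N,K,\rho$ outputs a policy with
$$\mathbb E\,J(\hat\sigma)\ge J^\star-\varepsilon-8H\zeta$$
after
$$T=O\!\left(\frac{H^3\,(A+\log(H/\varepsilon))\,L}{\varepsilon^3}\right)$$
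sequential episodes. Training and running $\hat\sigma$ each use $O(\gamma^{-2}\log^2T)$ duels per step on average.

The policy $\hat\sigma$ uses duels to label its states. When the benchmark is optimal, they can be removed.

**Corollary 4.2.** Suppose also that $\pi^\star$ is optimal from every state. After $\tilde O(H^7A^4L/\varepsilon^3)$ sequential episodes, one can output $\hat\pi_1,\dots,\hat\pi_H\in\Pi$ such that playing $\hat\pi_h$ in layer $h$ has expected return at least $J^\star-\varepsilon-8AH^2\zeta$.

The proofs are in Appendices C.3 and C.4.

## 5 Conclusion

Rewards and ordinal duels between states together make policy learning statistically tractable in every MDP, although neither does so alone. The optimal dependence on accuracy is $\varepsilon^{-3}$.

Three questions remain open. Our upper and lower bounds differ by a polynomial in $H$. For sequential regret, committing to the output of TreeFusion gives $T^{3/4}$, while the lower bound is $T^{2/3}$. Finally, both algorithms take time proportional to $|\Pi|$, so the results concern samples rather than computation.

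## A Related Works

**Absolute and relative feedback together.** The ordinal link comes from Wang et al. (2025). Zeng et al. (2026) fuse the two feedback types in bandits through a shared generalized linear model. Xu et al. (2020) use comparisons to reduce regression to a one-dimensional monotone problem, under a fixed data distribution. Zuo (2026) studies one-step decisions along a known order and proves a $T^{2/3}$ lower bound for one-point feedback. Our lower bound hides a small bump in a staircase, following Kleinberg and Leighton (2003).

**RL with a policy class.** Exponential lower bounds are due to Krishnamurthy et al. (2016), Jia et al. (2023) and Krishnamurthy et al. (2025). The last paper obtains a polynomial bound for block MDPs, using both a local simulator and an exploratory reset distribution. Dong et al. (2019) learn with a given aggregation on which optimal action values are nearly constant, and Jin et al. (2021) run one bandit learner per state. Our labels change every round and need not have nearly constant value.

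**Experts and critics.** Ross and Bagnell (2014) use numerical returns of an expert. Sekhari et al. (2023), the closest result with comparisons, compare *actions* through a known link and a realizable preference class. Comparing actions requires the expert to know the dynamics, which comparing states does not. Yu (2026) studies policy gradients from comparisons alone. Particle methods guided by reward models (Golowich et al., 2026; Zhu and Lu, 2026) use numerical values and duplicate promising states. A relay moves only distributions over policies.

**Borrowed tools.** The importance weights and bonus in (1) and (2) adapt Exp4 and Exp3.P (Auer et al., 2002). The update $p_{k+1}\propto G$ is in the style of Dayan and Hinton (1997) and Orseau et al. (2017). The robustness of quicksort to imprecise comparisons appears in Acharya et al. (2018). Corollary 4.2 uses forward training (Ross and Bagnell, 2010).

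## B Proof of Lower Bounds

We use the following inequality (Maurer, 2003). If $X$ is a sum of independent nonnegative variables $X_j$, with $m=\mathbb EX$ and $v=\sum_j\mathbb EX_j^2$, then
$$\mathbb P(X<m/2)\le \exp\!\big(-m^2/(8v)\big).\tag{3}$$

### B.1 Proof of Proposition 2.2

**Step 1. Instances.** An episode starts with a uniform tag $i\in[2T^2]$. A state consists of the tag and the actions so far. Each tag has a hidden sign $\chi_i$. The first $H-1$ actions spell a binary integer $x$, most significant bit first, and the last action is $a$. The only reward comes at the end and is Bernoulli with mean
$$\tfrac18\big(1+4\cdot\mathbf 1\{\chi_i=1\}+\mathbf 1\{\chi_ix\ge\chi_ix^\star\}+\mathbf 1\{a=a^\star\}\big).$$
Draw the signs, $x^\star$ and $a^\star$ independently and uniformly. Let $\Pi$ consist of all fixed action sequences, and let $\pi^\star=(x^\star,a^\star)$.

Consider a state with action prefix $y$, and let $y^\star$ be the prefix of $x^\star$ of the same length. The policy $\pi^\star$ is optimal there, with value
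$$\tfrac18\big(2+4\cdot\mathbf 1\{\chi_i=1\}+\mathbf 1\{\chi_iy\ge\chi_iy^\star\}\big).$$
Duels prefer the lexicographically larger pair $(\chi_i,\chi_iy)$ and toss a fair coin on equal pairs. They are noiseless and do not depend on $\pi^\star$.

**Step 2. No rewards.** All observations are independent of $\pi^\star$. The last action is therefore wrong with probability $1/2$, at a cost of $1/8$.

**Step 3. No duels.** Given the instance and the tag, an episode's expected shortfall is at least $\frac18\mathbf 1\{\chi_ix<\chi_ix^\star\}$. With probability at least $3/4$ all tags are distinct. Condition on this event.

Each episode then has a fresh sign, independent of its actions. For every $x\ne x^\star$, the reward has mean $\frac18(7/2+\mathbf 1\{a=a^\star\})$, which does not depend on $x^\star$. So $x^\star$ is ever played with probability at most $T/2^{H-1}\le1/4$. An episode with $x\ne x^\star$ loses at least $1/16$ on average. The regret is at least $\frac34\cdot\frac34\cdot\frac T{16}\ge \frac T{32}$. ∎

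### B.2 Proof of Theorem 2.3

Throughout, $c_0$ is sufficiently small and $C_0$ is sufficiently large.

**Step 1. Dynamics.** Put $\Delta=4\varepsilon$, $H_0=\lfloor H/2\rfloor$ and $d=\lceil e^{L/2}\rceil$. Let $N$ be the largest power of two with $1/(8N)>\Delta$, so that $N\ge1/(64\varepsilon)$.

A state consists of a layer, a node $x\in\{0,\dots,2N-1\}$ and a sign $\xi$. Episodes start at node $0$ with a uniform sign.

- At node $0$, action $1$ stays and the other actions move to node $1$. In layer $H_0$, all actions move to node $1$.
- At a node $1\le x<N$, action $1$ moves to $2x$ and the other actions move to $2x+1$.
- Nodes $x\ge N$ are leaves. A leaf state also shows a fresh uniform context $z\in\{\pm1\}^d$. One action is played there, a Bernoulli reward is paid, and the episode enters an absorbing state. There are no other rewards.

Every episode reaches a leaf, since $H_0+1+\log_2N\le H$. On a move from $x$ to $x'\ge x$, the new sign is drawn with mean $\xi(x+1)/(x'+1)$. The *base value*
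$$\beta=\frac12+\xi\,\frac{x+1}{8N}\in\left[\frac14,\frac34\right]$$
is then a martingale up to the leaf under every learner, with mean $1/2$.

**Step 2. Rewards and duels.** Identify the actions at a leaf with pairs $(i,y)\in[\lfloor A/2\rfloor]\times\{\pm1\}$, duplicating one if $A$ is odd. A *cell* is a triple of a layer, a leaf and an index $i$. There are $M=H_0N\lfloor A/2\rfloor\ge8$ reachable cells, and each episode visits exactly one.

In instance $(c,e)$, where $c$ is a cell and $e\in[d]$, the mean reward is $\beta+\Delta yz_e$ in cell $c$ and $\beta$ elsewhere. Draw $(c,e)$ uniformly. The benchmark heads for $c$ whenever it can and plays $y=z_e$ there. These $Md$ policies form $\Pi$, and $\log(Md)\le L$.

The benchmark is optimal from every state. Outside the absorbing state,
$$V=\beta+\Delta\,\mathbf 1\{c\text{ is still reachable}\}.$$
Within a layer, states with the same node and sign have equal values. Other base values differ by more than $\Delta$. So the order of $V$ is the same in all instances. Let duels follow this order, with fair ties. They then carry no information about $(c,e)$.

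Since $J^\star=1/2+\Delta$, an episode's expected shortfall is at least $\Delta$ times the probability that it misses $c$.

**Step 3. Likelihood ratios.** Treat a run of the output policy as episode $T+1$, and draw the contexts $z^1,\dots,z^{T+1}$ in advance. Let $\mathbb P_0$ be the law when all mean rewards equal $\beta$. Then
$$\frac{d\mathbb P_{c,e}}{d\mathbb P_0}=\prod_{t\le T+1}(1+\eta^c_tz^t_e).$$
Here $\eta^c_t=0$ if episode $t$ misses $c$. Otherwise $\eta^c_t$ is $\Delta y_t/\beta_t$ after reward $1$ and $-\Delta y_t/(1-\beta_t)$ after reward $0$. Thus $|\eta^c_t|\le4\Delta$. For a given leaf, $\eta^c_t$ has at most five possible values, so at most $N5^{T+1}$ vectors $\eta^c$ can occur.

Put $n_0=\log d/(32\Delta^2)$, and fix one of these vectors $\eta$ with at most $n_0$ nonzero entries. As $e$ varies, the products $\prod_t(1+\eta_tz^t_e)$ are independent and nonnegative. They have mean $1$ and second moment at most $e^{16\Delta^2n_0}=\sqrt d$. By (3), their average is below $1/2$ with probability at most $e^{-\sqrt d/8}$.

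We have $\sqrt d\ge e^{L/4}$, $N\le e^{L/C_0}$ and $T\le Le^{3L/C_0}$. Hence $N5^{T+1}e^{-\sqrt d/8}\le1/8$. So with probability at least $7/8$ over the contexts, the average is at least $1/2$ for all such vectors at once.

**Step 4. Conclusion.** On this event, the likelihood ratio averaged over $e$ is at least $1/2$ for every cell visited at most $n_0$ times. At most $(T+1)/n_0$ cells are visited more often. Also $Mn_0=\Omega(HAL/\varepsilon^3)$, so $T+1\le Mn_0/4$. For every episode $t$,
$$\frac1{Md}\sum_{c,e}\mathbb P_{c,e}(t\text{ misses }c)\ge\frac12\left(1-\frac1M-\frac{T+1}{Mn_0}-\frac18\right)\ge\frac14 .$$
Each episode therefore has average shortfall at least $\Delta/4=\varepsilon$. ∎

## C Proof of Upper Bounds

We may assume $\zeta\le1/4$, since otherwise the bounds are trivial. Put $W=1+V\in[1,2]$, with $W=1$ at the terminal state. A star denotes the $\pi^\star$ coordinate of a vector, as in $G^\star$ and $\omega_j^\star$.

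### C.1 Shared Lemmas

**Ideal comparisons.** If two values differ by more than $\zeta$, their comparison errs with probability at most $e^{-2\rho\gamma^2}$, by Hoeffding's inequality. Define an *ideal* comparison by correcting these errors. A real run and an ideal run can be coupled to differ with probability at most $e^{-2\rho\gamma^2}$ times the expected number of comparisons in the ideal run. We analyse ideal runs and add this error at the end.

In an ideal comparison, the loser's value is at most the winner's value plus $\zeta$. Suppose $s$ ends up strictly left of $s'$ in quicksort or in a search tree. Then either they were compared directly, or some pivot beat $s$ and lost to $s'$. In both cases
$$W(s')\ge W(s)-2\zeta\ge(1-2\zeta)W(s).\tag{4}$$
We also use $\log(1-2\zeta)\ge-4\zeta$.

**Lemma C.1.** Let $X$ be a sum of independent bounded nonnegative variables $X_j$, with $m=\mathbb EX>0$ and $v=\sum_j\mathbb EX_j^2$. If $g\ge0$ and $c\ge8v/m$, then
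$$\mathbb E\log(g+c+X)\ge\log(g+m).$$

*Proof.* By concavity,
$$\log\frac{g+c+X}{g+m}\ge\frac m{g+m}\log\frac{c+X}m .$$
So we may take $g=0$, rescale to $m=1$, and take $c=8v$. The case $c\ge1$ is immediate, so assume $c<1$.

The variable $Y=(X+c)/(1+c)$ has mean $1$ and variance at most $c/8$, and $Y\ge c/2$. By (3), $\mathbb P(Y<1/2)\le\mathbb P(X<1/2)\le e^{-1/c}$. For $y\ge1/2$ we have $\log y\ge(y-1)-(y-1)^2$, and the right side is negative for $y<1/2$. Hence
$$\mathbb E\log(X+c)\ge\log(1+c)-\frac c8-e^{-1/c}\log\frac2c .$$
Now use $\log(1+c)\ge c\log2$, $\log(2/c)\le1/c$ and $c^{-2}e^{-1/c}\le4e^{-2}$. The right side is at least $c(\log2-1/8-4e^{-2})>0$. ∎

**Lemma C.2 (Acting).** In the setting of (1) and (2),
$$\|C\|_1\le\frac1n\sum_jr_j+\frac{32AN}n .$$
Given the states, labels and distributions $u_b$, for every $g\ge0$,
$$\mathbb E\log\Big(g+C^\star+\frac1n\sum_j\omega_j^\star W(s'_j)\Big)\ge\log\Big(g+\frac1n\sum_ju_{b_j}^\star W(s_j)\Big).$$

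*Proof.* The first claim follows from $\|\omega_j\|_1=1$, $\sum_\pi u_{b_j}(\pi)/q_j(\pi(s_j))\le A$ and $\sum_j1/B_j\le N$.

For the second, let $X_j=\frac1n\omega_j^\star(r_j+W(s'_j))$ and $q_j^\star=q_j(\pi^\star(s_j))$. The $X_j$ are independent. The Bellman equation for $\pi^\star$ and the bound $r_j+W(s'_j)\le2$ give
$$\mathbb EX_j=\frac{u_{b_j}^\star W(s_j)}n,\qquad \mathbb EX_j^2\le\frac{4(u_{b_j}^\star)^2}{n^2q_j^\star}.$$
If $m=\sum_j\mathbb EX_j$ is zero, there is nothing to prove. Otherwise, since $B_j$ episodes share the label of $j$, we have $m\ge B_ju_{b_j}^\star/n$ for every $j$. Therefore
$$\frac{8v}m\le\frac1n\sum_j\frac{32\,u_{b_j}^\star}{B_jq_j^\star},$$
which is the bonus in $C^\star$. Apply Lemma C.1. ∎

**Lemma C.3 (From credit to return).** Let $G_k$ be the final vector $G$ of round $k$, and let $\mathbb E_k$ condition on earlier rounds. Suppose that
$$\mathbb E_k\log G_k^\star\ge\log\big(p_k^\star(1+J^\star)\big)-\delta_1,\qquad \mathbb E_k\|G_k\|_1\le1+\bar J_k+\delta_2,$$
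where $\bar J_k$ is determined by earlier rounds. Then
$$J^\star-\frac1K\sum_k\mathbb E\bar J_k\le\delta_2+2\delta_1+\frac{2L}K .$$

*Proof.* Since $p_{k+1}^\star=G_k^\star/\|G_k\|_1$ and $\log x\le x-1$,
$$\mathbb E_k\log\frac{p_{k+1}^\star}{p_k^\star}\ge-\delta_1-\mathbb E_k\log\frac{\|G_k\|_1}{1+J^\star}\ge-\delta_1+\frac{J^\star-\bar J_k-\delta_2}{1+J^\star}.$$
Sum over $k$, using $\log p_1^\star=-L$ and $p_{K+1}^\star\le1$. This gives
$$\sum_k\mathbb E\,\frac{J^\star-\bar J_k-\delta_2}{1+J^\star}\le L+K\delta_1.\tag{5}$$
Multiply by $(1+J^\star)/K\le2/K$. ∎

### C.2 Regret of RelayFusion (Theorem 3.1)

**Step 1. The benchmark's credit.** Within a round, track the potential
$$Z=G^\star+\frac1n\sum_j\omega_j^\star W(s_j),$$
where $s_j$ is the current state of episode $j$.

After a relay, the corresponding quantity is $G^\star+\frac1n\sum_ju_{b_j}^\star W(s_j)$. Consider the coefficient of $\omega_i^\star/n$ in it. For $i\in I_b$ with $b<N$, it is the average of $W$ over $I_{b+1}$, which is at least $(1-2\zeta)W(s_i)$ by (4). For $i\in I_N$, it is one plus the average of $W$ over $I_1$, which is at least $2\ge W(s_i)$.

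So a relay multiplies the potential by at least $1-2\zeta$. By Lemma C.2, acting does not decrease its expected logarithm. After layer $H$, the potential equals $G_k^\star$.

Initially $Z=p_k^\star(1+\bar V)$, where $\bar V$ is the average value of the $n$ initial states. It has mean $J^\star$ and variance at most $1/(4n)$. Taylor's theorem gives $\mathbb E\log(1+\bar V)\ge\log(1+J^\star)-1/(8n)$. The first condition of Lemma C.3 thus holds with $\delta_1=4H\zeta+1/(8n)$.

**Step 2. The total credit.** Each relay adds mass $1/N$. Each acting step adds at most the average reward plus $32AN/n=32/N$. The last line of the round adds $1$. So the second condition holds with $\delta_2=33H/N$, where $\bar J_k$ is the batch's expected average return.

**Step 3. Parameters.** Let $D=(H^2AL)^{1/3}T^{2/3}$. If $D>T/2$, the theorem is trivial. Otherwise $HT/(AL)\ge8H^3$, and we take
$$N=\big\lfloor(HT/(AL))^{1/3}\big\rfloor\ge2,\qquad K=\lfloor T/n\rfloor .$$
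Then $HT/N\le2D$, $nL\le D$ and $n\le2D\le T$. Play the fewer than $n$ leftover episodes arbitrarily. By Lemma C.3, the ideal run has regret at most
$$\frac{34HT}N+8H\zeta T+2nL+n\le72D+8H\zeta T .$$

Randomized quicksort makes $O(n\log n)$ comparisons in expectation on any tournament (Ailon and Mohri, 2008). It compares each pair at most once, so this applies to our random comparisons. The run therefore makes $O(HT\log T)$ comparisons in expectation. Taking $\rho=O(\gamma^{-2}\log(HT))$ makes the coupling error at most $1/T$, which adds at most $1$ to the regret. ∎

For Remark 3.2, inequality (5) holds with $J^\star$ replaced by the benchmark's value $J_k^\star$ in batch $k$. Optimality gives $J_k^\star-\bar J_k\ge0$. Hence $\sum_k\mathbb E(J_k^\star-\bar J_k)\le2(L+K\delta_1+K\delta_2)$.

### C.3 Sample Complexity of TreeFusion (Theorem 4.1)

The next lemma needs no transitivity and holds for both real and ideal comparisons.

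**Lemma C.4 (Random search trees).** Insert $t$ independent states from a law $\mathcal D$ into a search tree. Let $\lambda_\ell$ be the probability that a fresh state from $\mathcal D$ is routed to leaf $\ell$. Then
$$\mathbb E\sum_\ell\lambda_\ell^2\le\frac3{t+3},\qquad \mathbb E\sum_\ell\lambda_\ell^3\le\frac{36}{(t+6)^2}.$$
For $t\le n$ and $n\ge2$, routing a fresh state takes at most $3\log n$ comparisons in expectation.

*Proof.* Given the tree, the next state lands in leaf $\ell$ with probability $\lambda_\ell$. It then has the conditional law $\mathcal D_\ell$ of a state routed there. It splits the leaf's mass into fractions $x$ and $1-x$, where $x$ is the probability that an independent draw from $\mathcal D_\ell$ beats it.

In every tournament on three players, someone has exactly one win. Apply this to three independent draws from $\mathcal D_\ell$. By symmetry, $\mathbb E[2x(1-x)]\ge1/3$. So $\mathbb E[x^i+(1-x)^i]\le2/3$ for $i\in\{2,3\}$.

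Let $m_t=\mathbb E\sum_\ell\lambda_\ell^i$ after $t$ insertions. Jensen's inequality, applied over the leaves and then over the tree, gives
$$m_{t+1}\le m_t-\tfrac13\,\mathbb E\sum_\ell\lambda_\ell^{i+1}\le m_t-\tfrac13\,m_t^{i/(i-1)}.$$
By Bernoulli's inequality, $m_t^{-1/(i-1)}$ increases by at least $1/(3(i-1))$ with each insertion. Since $m_0=1$, both moment bounds follow.

A fresh state meets the $(t+1)$-th inserted state exactly when both reach the same leaf of the tree after $t$ insertions. This has probability at most $3/(t+3)$. Summing over $t<n$ gives the last claim. ∎

We now prove the theorem. The parameters satisfy $n/N^2\ge\max\{A+1,\ 9\log N,\ 12\}$.

**Step 1. The potential.** At the start of stage $h$, define
$$Z_h=G^\star+\mathbb E_{(s,b)}\big[u_{h,b}^\star W(s)\big],$$
where $(s,b)$ is the layer-$h$ state and label of a fresh episode following the current rules. Then $Z_1=p_k^\star(1+J^\star)$. In Steps 2–4 we condition on the history at the start of stage $h$.

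**Step 2. Acting.** The variables $X_j=u_{h,b_j}^\star W(s_j)/n$ are independent, and their sum has mean $m=Z_h-G^\star$. Let $\mu_b$ be the probability of label $b$ in layer $h$. Then $m\ge\mu_bu_{h,b}^\star$ for every $b$, so
$$\sum_j\mathbb EX_j^2\le\frac4n\sum_b\mu_b(u_{h,b}^\star)^2\le\frac{4m}n\sum_bu_{h,b}^\star .$$
If $m>0$, Lemma C.1 applies with the bonus $\frac{32}n\sum_bu_{h,b}^\star$. If $m=0$, its conclusion is trivial. Next condition on the states and labels and apply Lemma C.2.

Let $g$ be the value of $G^\star$ after $C$ and this bonus are added. We obtain
$$\mathbb E\log\hat Z\ge\log Z_h,\qquad\text{where }\ \hat Z=g+\frac1n\sum_j\omega_j^\star W(s'_j).\tag{6}$$
For $h=H$, we have $\hat Z=G_k^\star$. In Steps 3 and 4, assume $h<H$.

**Step 3. The relay moves upward.** Given the tree, the scores in the Cut and Relay steps are independent, with a common continuous distribution function $F$. Put $\theta=1/(3N)$. Let $\mathcal E$ be the event that every leaf has mass below $\theta$, and both empirical distribution functions are uniformly within $\theta$ of $F$.

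The Dvoretzky–Kiefer–Wolfowitz inequality bounds the probability of a uniform deviation above $\theta$ by $2e^{-2t\theta^2}$ for $t$ samples (Massart, 1990). With Lemma C.4 and Markov's inequality,
$$\mathbb P(\mathcal E^c)\le\frac{36}{n^2\theta^3}+4e^{-n\theta^2}\le\frac{11}N .$$

On $\mathcal E$, let $b\le N-2$ and let $z$ be the largest score in $I_b$. Then
$$F(\tau_{b+1})-F(z)\ge\Big(\frac{b+1}N-\theta\Big)-\Big(\frac bN+\theta\Big)=\theta .$$
So $\tau_{b+1}$ lies in a leaf strictly to the right of the leaf of $z$. By (4), every state $s$ that receives label $b+2$ satisfies $W(s)\ge(1-2\zeta)W(s'_j)$ for all $j\in I_b$.

Outside $\mathcal E$, we still have $W(s)\ge W(s'_j)/2$. Let $\kappa=1-2\zeta$ on $\mathcal E$, and $\kappa=1/2$ otherwise.

**Step 4. Unequal label probabilities.** Let $\mu'_b$ be the probability of label $b$ in layer $h+1$, and put
$$y_b=\frac1n\sum_{j\in I_b}\omega_j^\star W(s'_j).$$
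Then $\hat Z=g+\sum_by_b$. The credit given to the top two blocks is at least $y_{N-1}+y_N$. By Step 3,
$$Z_{h+1}\ge\kappa\Big(g+y_{N-1}+y_N+\sum_{b\le N-2}N\mu'_{b+2}\,y_b\Big).$$
Concavity of the logarithm gives
$$\log Z_{h+1}\ge\log\hat Z+\log\kappa+\sum_{b\le N-2}\frac{y_b}{\hat Z}\log(N\mu'_{b+2}).$$

Condition on the Act data, the tree and the Relay scores. This fixes $\hat Z$ and every $y_b$, while the Cut sample remains independent with law $F$. Each $\mu'_b$ is then a sum of $B$ spacings of $n-1$ uniform points, so it has the $\mathrm{Beta}(B,n-B)$ law. Thus $\mathbb E[1/\mu'_b]=(n-1)/(B-1)$, and by Jensen's inequality
$$\mathbb E\log(N\mu'_b)\ge-\log\frac B{B-1}\ge-\frac2B .$$
Combining this with (6) and $B\ge12N$,
$$\mathbb E\log Z_{h+1}\ge\log Z_h-4\zeta-\frac{11\log2}N-\frac2B\ge\log Z_h-4\zeta-\frac8N .$$
Summing over the stages gives the first condition of Lemma C.3 with $\delta_1=H(4\zeta+8/N)$.

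**Step 5. The total credit.** Stage $h$ adds to $\|G\|_1$ the average layer-$h$ reward of its Act episodes, and at most
$$\frac{32(A+1)N}n+\frac4N\le\frac{36}N$$
in bonuses. The last stage also adds $1$. Given rules $1,\dots,h$, this average reward has the same expectation as the layer-$h$ reward of $\sigma_k$. So the second condition holds with $\bar J_k=\mathbb E_kJ(\sigma_k)$ and $\delta_2=36H/N$.

**Step 6. Parameters.** With ideal comparisons, Lemma C.3 gives
$$J^\star-\mathbb E\,J(\hat\sigma)\le\frac{52H}N+\frac{2L}K+8H\zeta .$$
Take $N=\lceil156H/\varepsilon\rceil$ and $K=\lceil6L/\varepsilon\rceil$. The first two terms are then at most $\varepsilon/3$ each, and the number of episodes $T\le3nHK$ is as claimed.

Every routed state is a fresh draw from the law used to grow its tree. By Lemma C.4, each episode makes at most $3H\log n$ comparisons in expectation, and so does a run of $\hat\sigma$. Taking $\rho=O(\gamma^{-2}\log T)$ makes the coupling error for training and one run of $\hat\sigma$ at most $\varepsilon/3$. ∎

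### C.4 Proof of Corollary 4.2

Let $Q$ be the action-value function of $\pi^\star$. Suppose $\hat\pi_1,\dots,\hat\pi_{h-1}$ have been chosen, and let $s_h$ be the state they reach.

**Step 1. Learn a continuation.** A uniformly random action at $s_h$ defines an initial law for the MDP on layers $h+1,\dots,H$. Apply Theorem 4.1 to this MDP with accuracy $\varepsilon/(2AH)$, and call the output $\sigma$. The function $e=V-V^\sigma$ is nonnegative because $\pi^\star$ is optimal. Also
$$\mathbb E\,e(s_{h+1})\le\frac\varepsilon{2AH}+8H\zeta .$$
For $h=H$, no continuation is needed and $e=0$.

**Step 2. Choose a policy for layer $h$.** Run $m$ further episodes with a uniform action at layer $h$, followed by $\sigma$. Let $\hat f(\pi)$ be the sample mean of
$$A\,\mathbf 1\{a_h=\pi(s_h)\}\sum_{h'\ge h}r_{h'},$$
and let $\hat\pi_h$ maximize $\hat f$ over $\Pi$.

Given $\sigma$, let $f(\pi)$ be the expectation of $\hat f(\pi)$. Since $e\ge0$ and each action has probability $1/A$,
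$$f(\pi)\le\mathbb E\,Q(s_h,\pi(s_h)),\qquad f(\pi^\star)\ge\mathbb E\,V(s_h)-A\,\mathbb E\,e(s_{h+1}).$$
Each sampled term lies in $[0,A]$ and has second moment at most $A$. By Bernstein's maximal inequality, $m=O(AH^2L/\varepsilon^2)$ suffices for $\mathbb E\max_\pi|\hat f(\pi)-f(\pi)|\le\varepsilon/(4H)$. Therefore
$$\mathbb E\big[V(s_h)-Q(s_h,\hat\pi_h(s_h))\big]\le\frac\varepsilon H+8AH\zeta .$$

**Step 3. Sum over layers.** The left sides telescope to $J^\star$ minus the expected return of the final policy. The number of episodes is $H\cdot\tilde O\big(H^3AL\,(AH/\varepsilon)^3\big)=\tilde O(H^7A^4L/\varepsilon^3)$. ∎
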